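# Locally Decodable Output Codes for Conditional Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Output codes and label trees are the standard ways of reducing $k$-class probability estimation to scalar regression. The Hadamard output code multiplies the regret of the regressor by at most $4$, but takes time linear in $k$. Trees take logarithmic time, but multiply the regret by $\log^2 k$. In this paper, we show that this trade-off is unnecessary, even for reductions that never adapt to the regressor. First, we construct randomized output codes with regret ratio $4$ and logarithmic decoding time, and prove that $4$ is the best universal constant at any computational cost. Second, we lower the number of regressor calls to $O(\log k/\log\log k)$ in polylogarithmic time and, at ratio $4+\varepsilon$, to $O(1/\varepsilon)$ in time $k^{o(1)}$. Third, we obtain ratio $4+\varepsilon$ in polylogarithmic time for the Brier regret, which sums the errors of all $k$ labels. Finally, we prove that an output code decoded with two calls must be exponentially long.

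## 1. Introduction

Estimating the probability $p(y|x)$ of one label among very many is a basic step in language modelling, recommendation and off-policy evaluation. A learning reduction delegates this task to a scalar regressor. Its robustness is measured by the *regret ratio*, the largest factor by which it can amplify the squared-loss regret of the regressor. The probabilistic error-correcting output code (PECOC) has ratio at most $4$ and cost $\Theta(k)$ (Langford & Beygelzimer, 2005). The conditional probability tree has ratio $\log_2^2k$ and cost $O(\log k)$. Beygelzimer et al. (2009a) suggest that computation must be traded against robustness, and their interpolation between the two methods needs time $k^{\Omega(1)}$ to reach any constant ratio. Langford (2010) asks whether some constant ratio is possible in time $O(\log k)$.

In this paper, we settle a more demanding question: what is the *best* constant in logarithmic time, and can a *non-adaptive* reduction attain it? Non-adaptivity matters because regression problems that depend on the solutions of earlier ones are harder to parallelize and propagate errors (Beygelzimer et al., 2016). We prove that the best constant is $4$, and attain it with a plain output code. Training emits one binary example and never consults the regressor. Prediction averages at most $2\lceil\log_2k\rceil$ answers, at random positions chosen in advance. These positions are correlated so that the contribution of every other label cancels exactly, and so the randomness causes no sampling error. We then go below logarithmically many calls, extend the guarantee to the Brier regret, and determine the cost of two-call decoding.

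## 2. Preliminaries

### 2.1. Learning reductions

Let $D$ be a distribution on $\mathcal X\times[k]$, $k\ge2$, with conditional probabilities $p(y|x)$. Let $L=\lceil\log_2k\rceil$. A reduction consists of two maps, both of which may be randomized.

The *training map* turns $(x,y)$ into a nonempty list of examples $(x',y')$ with $y'\in[0,1]$. Let $D'$ be the law of a uniformly chosen element of this list when $(x,y)\sim D$. A regressor $B$ is any measurable function with values in $[0,1]$, and its regret is
$$\operatorname{reg}(B)=\mathbb E_{D'}\big(B(x')-\mathbb E[y'|x']\big)^2 .$$

The *decoder* receives $(x,y)$, calls $B$, and returns $\hat p(y|x)\in[0,1]$. Its regret and its Brier regret are
$$\operatorname{reg}(\hat p)=\mathbb E\sum_y p(y|x)\big(\hat p(y|x)-p(y|x)\big)^2,\qquad \operatorname{Brier}(\hat p)=\mathbb E\sum_y\big(\hat p(y|x)-p(y|x)\big)^2 .$$
The expectations are over $x$ and the fresh coins of the decoder. The first quantity is the one in Langford's question, and it is at most the second.

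A reduction has *ratio* $C$ if $\operatorname{reg}(\hat p)\le C\operatorname{reg}(B)$ for all $D$ and $B$. It is *non-adaptive* if the training map never calls $B$ and the decoder chooses all its calls before seeing any answer.

We measure time on a RAM with $\Theta(\log k)$-bit words. A random word, an arithmetic operation on answers, and a call to $B$ each cost one unit. The regressor reads its argument in place.

### 2.2. Output codes and probability trees

An *output code* consists of a finite set $W$ of tags, a distribution $\mu$ on $W$, and functions $g_w:[k]\to[0,1]$. Training draws $w\sim\mu$ and emits $((x,w),g_w(y))$. The optimal regressor is $B^*(x,w)=\sum_zp(z|x)g_w(z)$. We write
$$\operatorname{reg}_x(B)=\mathbb E_{w\sim\mu}\big(B(x,w)-B^*(x,w)\big)^2,$$
so that $\operatorname{reg}(B)=\mathbb E_x\operatorname{reg}_x(B)$. PECOC uses the rows of a Hadamard matrix as tags and reads all of them. Reading a few independently sampled rows gives no finite ratio, because the sampling variance remains when $B=B^*$.

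A *probability tree* writes labels as strings in $\{0,1\}^L$. It regresses each bit on $x$ and the preceding bits, and multiplies the $L$ predicted conditional probabilities.

## 3. Locally Decodable Output Codes

We want a small random set of tags with two properties. The exact answers on the set should determine $p(y|x)$, and each tag on its own should be distributed like a training tag. We obtain both by adapting matching vector codes (Yekhanin, 2008; Efremenko, 2012; Dvir et al., 2011) to bounded real targets.

### 3.1. Matching families and waves

A *matching family* modulo $m$ is a collection of vectors $u_y,v_y\in\mathbb Z_m^h$, $y\in[k]$, such that
$$\langle u_z,v_y\rangle=0\ \text{ in }\mathbb Z_m\quad\Longleftrightarrow\quad z=y .$$
We also require the first coordinate of every $u_y$ to be $1$.

A *wave* is a nonzero function $f:\mathbb Z_m\to\{-1,0,1\}$ such that
$$\sum_{j\in\mathbb Z_m}f(t+jd)=0\qquad\text{for all } t \text{ and all } d\ne0. \tag{1}$$
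Its *density* $\rho$ is the fraction of points at which it is nonzero.

**Proposition 1.** *If $m\ge2$ is a power of two, there is a wave of density $1$. If $m=2\ell$ for an odd prime $\ell$, there is a wave of density $1-1/\ell$.*

### 3.2. Training map and decoder

Given a matching family and a wave, let $W=\mathbb Z_m^h$ with $\mu$ uniform, and define
$$\phi_z(w)=f(\langle w,u_z\rangle),\qquad g_w(z)=\frac{1+\phi_z(w)}2 .$$
To estimate $p(y|x)$, draw $w$ uniformly from $S_y=\{w:\phi_y(w)\ne0\}$ and compute
$$\tilde p(y|x)=\frac{\phi_y(w)}m\sum_{j\in\mathbb Z_m}\big(2B(x,w+jv_y)-1\big). \tag{2}$$
The output $\hat p(y|x)$ is $\tilde p(y|x)$ clipped to $[0,1]$.

To draw $w$, choose $\langle w,u_y\rangle$ uniformly in the support of $f$, choose the last $h-1$ coordinates uniformly, and solve for the first. The reduction is non-adaptive. Given $u_y$ and $v_y$, it uses $m$ calls and $O(mh)$ arithmetic operations.

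### 3.3. The optimal regret ratio

The guarantee holds separately for every input and every label.

**Theorem 1.** *For every $D$, $B$, $x$ and $y$,*
$$\mathbb E\big(\hat p(y|x)-p(y|x)\big)^2\le\frac4\rho\operatorname{reg}_x(B).$$
*In particular, the reduction has ratio $4/\rho$.*

When $\rho=1$, neither adaptivity nor additional computation can improve the universal constant.

**Theorem 2.** *Consider any reduction with ratio $C$. Suppose that some regressor has zero regret when $x$ is fixed and the label is uniform. Then $C\ge4(1-1/k)^2$.*

The supposition holds for all non-adaptive reductions. It also holds for adaptive reductions with finitely many stages, each defined by the predictions of earlier stages, since these can be solved exactly in order.

## 4. Explicit codes

We now specialize Theorem 1 to the four matching families in Table 1. In each of them, the inner product is a function of a distance between labels. In the table and the corollaries, $\varepsilon>0$ is fixed and $k$ grows.

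**Table 1.** Non-adaptive output codes, with $L=\lceil\log_2k\rceil$.

| Code | Calls | Bits per tag | Ratio |
|---|---|---|---|
| Hamming | at most $2L$ | $O(L\log L)$ | $4$ |
| Digit | any power of two $m\ge2$ | $O(mk^{1/(m-1)}\log m)$ | $4$ |
| Euclidean | $O(L^{1+2/\varepsilon})$ | at most $(2+\varepsilon+o(1))L$ | $4$ |
| Composite | $2\ell$, for any odd prime $\ell$ | $\exp O(\ell\sqrt L\log L)$ | $4\ell/(\ell-1)$ |

The Hamming code is the simplest. Labels are strings in $\{0,1\}^L$, the modulus $m$ is the least power of two exceeding $L$, and
$$u_z=(1,z_1,\dots,z_L),\qquad v_y=\Big(\sum_iy_i,\ 1-2y_1,\dots,1-2y_L\Big). \tag{3}$$
Then $\langle u_z,v_y\rangle$ is the Hamming distance between $z$ and $y$. The regression target is determined by the leading bit of a random affine function of the label modulo $m$.

### 4.1. Complexity analysis

**Corollary 1 (Hamming code).** *Ratio $4$ is attained with one training example, at most $2L$ calls, and $O(\log k)$ time for both maps.*

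**Corollary 2 (Digit code).** *Ratio $4$ is attained with $O(\log k/\log\log k)$ calls, tags of $O(\log^{1+\varepsilon}k)$ bits, and polylogarithmic time.*

**Corollary 3 (Euclidean code).** *Ratio $4$ is attained with at most $k^{2+\varepsilon+o(1)}$ tags and polylogarithmic time.*

**Corollary 4 (Composite code).** *Ratio $6$ is attained with six calls and time $k^{o(1)}$. For $\varepsilon\le1$, ratio $4+\varepsilon$ is attained with $O(1/\varepsilon)$ calls and time $k^{o(1)}$.*

**Remarks.** Corollary 1 and Theorem 2 show that the optimal constant in Langford's question is $4$. If each tag had to be copied for each call, the time in Corollary 1 would grow by a factor $\log\log k$. The Hamming code has $k^{O(\log\log k)}$ tags, so the tag is best viewed as an input to one shared regressor. Corollary 3 applies when a polynomial number of separate regression problems is required.

### 4.2. Brier regret analysis

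Summing Theorem 1 over labels loses a factor $k$, since the errors of the regressor add some noise to every estimate. To avoid this loss, we use the code for only a few labels and a tree for the rest. The decoder must recognize those few labels without knowing the regret of $B$.

Fix $0<\varepsilon\le1/10$ and set
$$\theta=\varepsilon^2/L^2,\qquad \tau=\varepsilon\theta^2,\qquad N=\lceil 8L/(\varepsilon\tau)^2\rceil .$$
With probability $1-\varepsilon$, training emits an example of the Hamming code. Otherwise it emits the tree example $((x,y_1\cdots y_{i-1}),y_i)$ for a uniform $i\in[L]$. The two kinds of input are marked as distinct. On input $(x,y)$, the decoder takes three steps.

1. **Tree:** read the predicted conditional probabilities $\hat\pi_1,\dots,\hat\pi_L$ of the bits of $y$. Set $q_y=\prod_i\hat\pi_i$ and $\sigma_y=\max_i\prod_{l\ne i}\hat\pi_l$.
2. **Code:** compute two independent averages $X_y$ and $X'_y$, each of $N$ independent copies of (2).
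3. **Selection:** if $\sigma_y>\theta$ or $X'_y>\tau$, return $X_y$ clipped to $[0,1]$. Otherwise return $q_y$.

The first test selects labels whose tree estimate is sensitive to one answer. The second selects likely labels, which the tree may have missed.

**Theorem 3.** *This reduction is non-adaptive, runs in time $O(\varepsilon^{-12}\log^{10}k)$, and satisfies, for all $D$ and $B$,*
$$\operatorname{Brier}(\hat p)\le(4+44\varepsilon)\operatorname{reg}(B).$$

Since $\operatorname{Brier}(\hat p)\ge\operatorname{reg}(\hat p)$, Theorem 2 shows that the constant $4$ is again optimal. We have not optimized the exponents in the running time.

### 4.3. Two-call analysis

The digit code with $m=2$ needs only two calls, but its tags have $k+1$ bits. This length is necessary up to a constant, even for nonlinear decoders.

**Theorem 4.** *Suppose that an output code has ratio $C$ with a decoder that draws two tags in advance and then processes their answers arbitrarily. Then $\ln|W|\ge ck/C^4-1$, for a universal constant $c>0$.*

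At constant ratio, two calls therefore require tags of $\Theta(k)$ bits, whereas $k^{o(1)}$ bits suffice for six calls.

## 5. Related Work

Error-correcting output codes were developed for classification by Dietterich & Bakiri (1995), and for probability estimation by Langford & Beygelzimer (2005). The closest work to ours is Beygelzimer et al. (2009a), who place PECOC at the nodes of a $b$-ary tree. They obtain ratio $4(1-1/b)^2\log_b^2k$ in time $O(b\log_bk)$, the best published trade-off known to us. In polylogarithmic time, this bound is at least of order $(\log k/\log\log k)^2$. Error-correcting tournaments attain a constant ratio for classification, using adaptive training (Beygelzimer et al., 2009b). Label hashing gives fast non-adaptive probability estimates (Medini et al., 2019), but collisions leave an error even when the regressors are exact.

Our tools come from locally decodable codes. The use of queries that are individually uniform is standard there (Beaver & Feigenbaum, 1990; Katz & Trevisan, 2000), and our two-call code is a real-valued version of the scheme of Chor et al. (1998). Decoding along a line in a matching direction is due to Yekhanin (2008) and Efremenko (2012). Matching families with bounded inner products, including Euclidean constructions, appear in Dvir et al. (2011). The composite family follows Barrington et al. (1994) and Grolmusz (2000). We claim no novelty for these families. Our contribution is their use for regret transfer, with waves that give the sharp constant, together with Theorems 2–4. The second step in the proof of Theorem 4 adapts the lower bounds for linear two-query codes of Goldreich et al. (2006) and Dvir & Shpilka (2007).

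## 6. Conclusion

We showed that the optimal regret ratio $4$ is compatible with logarithmic time and no adaptivity. The same ratio is attained with sublogarithmically many calls. It can be approached with constantly many calls in subpolynomial time, and for the Brier regret in polylogarithmic time. Our constructions are randomized. Like all reduction bounds, they are relative to the regret of the regressor and do not assert that the induced regression problem is easy. We leave open whether an output code can combine a constant ratio, constantly many calls and polylogarithmic time.

## A. Proofs

We first construct the waves and derive Theorem 1 from an exact cancellation identity. Theorem 2 follows by comparing the uniform distribution with point masses. We then verify the four codes. Theorem 3 combines the orthogonality of the code with a bound for labels on which the tree is insensitive. For Theorem 4, we show that in a short code one of the two answers can be erased at little cost.

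Throughout, we fix $x$, omit it from the notation, and write $p_y=p(y|x)$. The upper bounds follow by averaging over $x$. The lower bounds use distributions supported on a single $x$.

**Proof of Proposition 1.** The sum in (1) is a multiple of the sum of $f$ over a coset of the subgroup generated by $d$. That coset is a disjoint union of cosets of a subgroup of prime order. It therefore suffices to check cosets of subgroups of prime order.

If $m$ is a power of two, let $f(t)=1$ for $0\le t<m/2$ and $f(t)=-1$ otherwise. The only subgroup of prime order is $\{0,m/2\}$, and $f(t)+f(t+m/2)=0$.

If $m=2\ell$, let $\chi:\mathbb Z_\ell\to\{-1,0,1\}$ vanish at $0$ and take each sign $(\ell-1)/2$ times. Set $f(t)=(-1)^t\chi(t\bmod\ell)$. Then $f(t)+f(t+\ell)=0$. On a coset of the subgroup of order $\ell$, the parity of $t$ is fixed and $t\bmod\ell$ takes every value once, so this sum also vanishes. ∎

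**Lemma 1.** *For every tag $w$ and labels $y,z$, the function $\phi_y$ is constant on $\{w+jv_y:j\in\mathbb Z_m\}$, and*
$$\frac1m\sum_{j\in\mathbb Z_m}\phi_z(w+jv_y)=\mathbb 1[z=y]\,\phi_y(w).$$

*Proof.* We have $\phi_z(w+jv_y)=f(\langle w,u_z\rangle+jd)$ with $d=\langle u_z,v_y\rangle$. If $z=y$, then $d=0$. Otherwise $d\ne0$ and (1) applies. ∎

**Proof of Theorem 1.** Since $2B^*-1=\sum_zp_z\phi_z$, Lemma 1 shows that (2), evaluated with $B^*$, equals $\phi_y(w)^2p_y=p_y$ for every $w\in S_y$. With $e=B-B^*$, it follows that
$$\tilde p_y-p_y=\frac{2\phi_y(w)}m\sum_je(w+jv_y),\qquad (\tilde p_y-p_y)^2\le\frac4m\sum_je(w+jv_y)^2 .$$
The set $S_y$ is invariant under translation by $v_y$, so each $w+jv_y$ is uniform on $S_y$. Also $\mu(S_y)=\rho$, because the first coordinate of $u_y$ is $1$. Hence
$$\mathbb E(\tilde p_y-p_y)^2\le4\,\mathbb E_\mu[e^2\mid S_y]\le\frac4\rho\operatorname{reg}_x(B). \tag{4}$$
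Clipping to $[0,1]$ cannot increase the error. ∎

**Proof of Theorem 2.** Let $Y$ be a uniform label, let $B$ have zero regret, and let $(X',Y')$ be the induced example. Then $B(X')=\mathbb E[Y'|X']$ almost surely. Since the ratio is finite, the decoder using $B$ returns $1/k$ almost surely on every label.

Keep $B$ fixed and replace the label distribution by the point mass at $y$. The induced law is that of $(X',Y')$ given $Y=y$, even if the training map calls $B$. Let $r_y$ be the regret of $B$ under this law. Then
$$\frac1k\sum_yr_y=\mathbb E\big(\mathbb E[Y'|X',Y]-\mathbb E[Y'|X']\big)^2\le\frac14,$$
because the middle term is an expected conditional variance of a variable in $[0,1]$. So some $y$ has $r_y\le1/4$. The decoder's regret under that point mass is $(1-1/k)^2$. ∎

**Proof of Corollary 1.** In (3), the inner product for $z\ne y$ lies in $\{1,\dots,L\}$, and $L<m\le2L$. Theorem 1 gives the ratio, and it remains to bound the time.

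Write $m=2^\kappa$. Store a vector of $\mathbb Z_m^{L+1}$ as $\kappa$ bit planes, where plane $i$ holds bit $i$ of every coordinate. Each plane occupies $O(1)$ words. Drawing $w$ takes $O(\kappa)$ operations. Computing $\langle w,u_y\rangle$ takes $\kappa$ population counts, each of cost $O(\log L)$. Apart from its first coordinate, $v_y$ has an all-ones lowest plane, and its other planes equal $y$. All of this costs $O(L)$, which covers training and the setup of the decoder.

To traverse the line, let $\nu(i)$ be the number of trailing zeros in the binary expansion of $i$. At step $i=1,\dots,m-1$, add $2^{\kappa-1-\nu(i)}v_y$ to the current tag. We claim that the first $2^a$ multipliers of $v_y$ visited form the subgroup of $\mathbb Z_m$ of order $2^a$. This holds for $a=0$. If it holds for $a$, step $2^a$ moves to the other coset of that subgroup within the subgroup of order $2^{a+1}$. The next $2^a-1$ steps repeat the earlier increments and traverse this coset. So every multiplier is visited once.

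Step $i$ changes only the highest $\nu(i)+1$ planes, and takes $O(\nu(i)+1)$ word operations by ripple-carry addition. Finally, $\sum_{i<m}(\nu(i)+1)\le2m=O(L)$. ∎

**Proof of Corollary 2.** Let $m\ge2$ be a power of two. Write labels with $n=m-1$ digits in base $b=\lceil k^{1/n}\rceil$, and let $o(z)\in\{0,1\}^{nb}$ concatenate the indicator vectors of the digits. Set
$$u_z=(1,o(z)),\qquad v_y=(n,-o(y)).$$
The inner product counts the differing digits, so this is a matching family with $h=1+nb$. This proves the second row of Table 1.

Now take the least such $m$ with $n\ge L/(\varepsilon\log_2L)$. Then $m=O(L/\log L)$ and $b\le\lceil L^\varepsilon\rceil$, so $h\log_2m=O(L^{1+\varepsilon})$. ∎

**Proof of Corollary 3.** Let $b=\lceil L^{1/\varepsilon}\rceil$ and $n=\lceil\log_bk\rceil$, and view labels as points of $\{0,\dots,b-1\}^n$. Set
$$u_z=(1,z,\|z\|^2),\qquad v_y=(\|y\|^2,-2y,1).$$
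The inner product is $\|z-y\|^2<nb^2$. We therefore obtain a matching family modulo the least power of two $m\ge nb^2$.

Since $n\le L\le b^\varepsilon$, we have $m\le2b^{2+\varepsilon}=O(L^{1+2/\varepsilon})$. Moreover $n=o(L)$ and $b^{n+2}\le kb^3$, so
$$|W|=m^{n+2}\le2^{n+2}(kb^3)^{2+\varepsilon}=k^{2+\varepsilon+o(1)}.\qquad∎$$

**Proof of Corollary 4.** For a power $Q$ of a prime $r$, let $P_Q(d)=1-\binom{d+Q-1}{Q-1}$. This is an integer-valued polynomial of degree $Q-1$. For integers $d\ge0$, Lucas' theorem shows that $P_Q(d)\equiv0\pmod r$ if $Q$ divides $d$, and $P_Q(d)\equiv1\pmod r$ otherwise.

Let $Q_1$ and $Q_2$ be the least powers of $2$ and of $\ell$ exceeding $\sqrt L$, and set $P=\ell P_{Q_1}+2P_{Q_2}$. Then $P(d)\equiv0\pmod{2\ell}$ exactly when $Q_1Q_2$ divides $d$. For $0\le d\le L$, this means $d=0$.

For fixed $y$, the Hamming distance $d(y,z)$ is affine in $z\in\{0,1\}^L$. So $z\mapsto P(d(y,z))$ has a multilinear expansion of degree at most $\ell\sqrt L$. By Möbius inversion, its coefficients are integers, each computable in time $2^{\ell\sqrt L}\operatorname{poly}(L)$. Let $u_z$ list the values of all multilinear monomials up to this degree, starting with the constant. Let $v_y$ list the coefficients modulo $2\ell$.

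This is a matching family with $h\le(L+1)^{\ell\sqrt L}$, and both maps take time $k^{o(1)}$ for fixed $\ell$. Proposition 1 and Theorem 1 give ratio $4\ell/(\ell-1)$ with $2\ell$ calls. Take $\ell=3$ for the first claim. For the second, Bertrand's postulate gives a prime $\ell\ge1+4/\varepsilon$ with $\ell=O(1/\varepsilon)$. ∎

For Theorem 3, we extend the label set to all of $\{0,1\}^L$ by adding labels of probability zero. This can only increase the Brier regret.

For a prefix $s$ of length less than $L$, let $p(s)$ be its probability. Let $\Delta_s$ be the absolute difference between the predicted and true probabilities that the next bit is $1$. When $p(s)=0$, define the true conditional probability to equal the predicted one. The regret of $B$ at $x$ is
$$r=(1-\varepsilon)r_{\rm code}+\varepsilon r_{\rm tree},\qquad r_{\rm tree}=\frac1L\sum_sp(s)\Delta_s^2,$$
where $r_{\rm code}$ is its regret on the Hamming code.

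**Lemma 2.** *For the Hamming code, let $\bar p_y=\mathbb E\,\tilde p_y$. Then*
$$\|\bar p\|_2\le1,\qquad\|\bar p-p\|_2^2\le4r_{\rm code},\qquad\operatorname{Var}(X_y)\le4r_{\rm code}/N.$$

*Proof.* Here $\phi_y^2=1$. Averaging $\phi_y\phi_z$ along lines in direction $v_y$ and applying Lemma 1 shows that the functions $\phi_y$ are orthonormal in $L^2(\mu)$. Translation invariance gives $\bar p_y=\mathbb E_\mu[\phi_y(2B-1)]$, and hence $\bar p_y-p_y=2\,\mathbb E_\mu[\phi_y(B-B^*)]$. The first two claims follow from Bessel's inequality and $|2B-1|\le1$. The third follows from (4). ∎

**Lemma 3.** *Let $G$ be the set of labels with $\sigma_y\le\theta$ that satisfy $q_y\ge p_y$ or $p_y\le\theta^2$. Then*
$$\sum_y\sigma_y\le2L,\qquad\sum_{y\in G}(q_y-p_y)^2\le4L^2\theta\,r_{\rm tree}.$$

*Proof.* For each $i$, summing out the bits from last to first gives $\sum_y\prod_{l\ne i}\hat\pi_l=2$. This proves the first claim.

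Fix $y\in G$. Let $s_i=y_1\cdots y_{i-1}$, let $\pi_i$ be the true conditional probability of $y_i$ given $s_i$, and put $\gamma_i=\min(\pi_i,\hat\pi_i)$. We construct numbers $a_i(y)\ge0$ such that
$$|q_y-p_y|\le\sum_ia_i\Delta_{s_i},\qquad a_i\le\theta,\qquad a_i\le p(s_i)\Big(\prod_{l>i}\hat\pi_l+\prod_{l>i}\pi_l\Big). \tag{5}$$

If $q_y\ge p_y$, take $a_i=\prod_{l<i}\gamma_l\prod_{l>i}\hat\pi_l$, which is at most $\sigma_y$. Telescoping gives
$$q_y-p_y\le\prod_l\hat\pi_l-\prod_l\gamma_l=\sum_ia_i(\hat\pi_i-\gamma_i),$$
and (5) holds.

Otherwise $q_y<p_y\le\theta^2$. Let $i^*$ minimize $\pi_i$. Telescope $\prod_l\pi_l-\prod_l\gamma_l$, changing factor $i^*$ last. This gives the first inequality of (5) with
$$a_{i^*}=\prod_{l\ne i^*}\gamma_l\le\sigma_y,\qquad a_i=p_y/\pi_i\quad(i\ne i^*).$$
For $i\ne i^*$ we have $\pi_i^2\ge\pi_i\pi_{i^*}\ge p_y$, so $a_i\le\sqrt{p_y}\le\theta$. Every $a_i$ is at most $\prod_{l\ne i}\pi_l$, so (5) holds again.

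By Cauchy–Schwarz, $(q_y-p_y)^2\le L\theta\sum_ia_i\Delta_{s_i}^2$. For a prefix $s$ of length $i-1$, the last bound in (5) sums to $4p(s)$ over the labels extending $s$. The total is therefore at most $4L\theta\sum_sp(s)\Delta_s^2=4L^2\theta\,r_{\rm tree}$. ∎

**Proof of Theorem 3.** Let $A=\{y:\sigma_y>\theta\text{ or }X'_y>\tau\}$ be the random set of selected labels, and let $F=\{y:p_y>\theta^2\}$. We first bound their sizes.

By Lemma 3, at most $2L/\theta\le2/\tau^2$ labels have $\sigma_y>\theta$. By Lemma 2, at most $4/\tau^2$ labels have $\bar p_y>\tau/2$. Each copy of (2) lies in $[-1,1]$, so by Hoeffding's inequality any other label is selected with probability at most $e^{-N\tau^2/8}\le2^{-L}$. Thus
$$\mathbb E|A|\le7/\tau^2\le\varepsilon^2N,\qquad |F|\le1/\theta^2\le\varepsilon^2N. \tag{6}$$

Every label falls into one of three cases.

- If $y\in A$, its error is at most $|X_y-p_y|$.
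- If $y\notin A$ and $y\in G$, its error is $|q_y-p_y|$.
- If $y\notin A\cup G$, then $y\in F$, $q_y<p_y$ and $X'_y\le\tau\le\varepsilon p_y$. Its error is at most $p_y\le|X'_y-p_y|/(1-\varepsilon)$.

In all cases,
$$|\hat p_y-p_y|\le\frac{|\bar p_y-p_y|+\mathbb 1_A(y)|X_y-\bar p_y|+\mathbb 1_F(y)|X'_y-\bar p_y|}{1-\varepsilon}+\mathbb 1_G(y)|q_y-p_y| .$$
The event $y\in A$ is independent of $X_y$. By Lemma 2 and (6), each of the two random terms in the numerator has expected sum of squares at most $4\varepsilon^2r_{\rm code}$. Minkowski's inequality and Lemmas 2 and 3 give
$$\Big(\mathbb E\sum_y(\hat p_y-p_y)^2\Big)^{1/2}\le\frac{2(1+2\varepsilon)}{1-\varepsilon}\sqrt{r_{\rm code}}+2\varepsilon\sqrt{r_{\rm tree}} .$$
By Cauchy–Schwarz, the square of the right side is at most
$$\Big(\frac{4(1+2\varepsilon)^2}{(1-\varepsilon)^3}+4\varepsilon\Big)r\le(4+44\varepsilon)\,r .$$
The last step holds because $(1+2\varepsilon)^2/(1-\varepsilon)^3$ is convex, equals $1$ at $0$, and is below $2$ at $1/10$.

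All calls are chosen in advance. By Corollary 1, the time is $O(NL)=O(\varepsilon^{-12}L^{10})$. ∎

**Proof of Theorem 4.** View each $g_w$ as a vector in $\mathbb R^k$. Let $\delta_y$ be the $y$-th basis vector and $\mathbf 1$ the all-ones vector. Say that a pair of tags is *used for $y$* if the decoder draws it with positive probability on input $y$. Theorem 2 gives $C\ge1$.

*Step 1: every pair $(w_1,w_2)$ used for $y$ satisfies $\delta_y\in\operatorname{span}(\mathbf 1,g_{w_1},g_{w_2})$.*

Otherwise, some vector $\xi$ with $\xi_y\ne0$ is orthogonal to this span. For small $t>0$, the two distributions $\mathbf 1/k\pm t\xi$ have full support, and their exact regressors agree on the pair. With a regressor of zero regret, the decoder must return $p_y$ almost surely. It cannot do so for both distributions.

*Step 2: a set of small weight meets every pair used for $y$.*

Normalize $g_w$ by subtracting $g_w(k)\mathbf 1$ and, if the result is nonzero, dividing by its first nonzero entry. Call the resulting vector $\tilde g_w$, and the position of that entry its *pivot*.

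For $y<k$, Step 1 gives $\delta_y=a\tilde g_{w_1}+b\tilde g_{w_2}$, since coordinate $k$ forces the coefficient of $\mathbf 1$ to vanish. Suppose that neither vector has pivot $y$. Then neither is a nonzero multiple of $\delta_y$, so both terms are nonzero. They cancel outside coordinate $y$, so their pivots coincide and $a=-b$. Hence $\tilde g_{w_1}$ and $\tilde g_{w_2}$ differ exactly in coordinate $y$.

Let $\Gamma=\tilde g_w$ with $w\sim\mu$, and guess $\Gamma_y$ by its most likely value given the other coordinates $\Gamma_{-y}$. Let $T_y$ contain the tags whose pivot is $y$ and those on which this guess is wrong. By the previous paragraph, $T_y$ meets every pair used for $y$.

The error probability of the best guess is at most the conditional entropy in nats, because $1-\max_i\alpha_i\le-\ln\max_i\alpha_i\le H(\alpha)$ for any distribution $\alpha$. By the chain rule,
$$\sum_{y<k}\mu(T_y)\le1+\sum_yH(\Gamma_y|\Gamma_{-y})\le1+H(\Gamma)\le1+\ln|W|. \tag{7}$$

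*Step 3: the remaining answer does not suffice.*

Set $n=\lceil10^5C^2\rceil$ and $\beta=1/(400Cn)$. Suppose, for a contradiction, that
$$4(1+\ln|W|)/k\le n^{-2}. \tag{8}$$
Then $k\ge4n^2$, so $\beta k\ge2$.

Partition $[0,1]$ into $n$ equal intervals, and let $\bar g_w(z)$ be the midpoint of the interval containing $g_w(z)$. Let $U_y$ be the set of tags $w$ for which fewer than $\beta k$ labels $z$ have $\bar g_w(z)=\bar g_w(y)$. Each tag lies in at most $n\beta k$ of these sets, so $\sum_y\mu(U_y)\le n\beta k$. By (7), (8) and Markov's inequality, we can fix $y<k$ with
$$\mu(T_y)\le n^{-2},\qquad\mu(U_y)\le4n\beta .$$

For $S\subseteq W$ and a distribution $p$, let $B_p$ answer $0$ on $S$ and $\langle\bar g_w,p\rangle$ elsewhere. Its regret under $p$ is at most $\mu(S)+n^{-2}$. For $z\ne y$, let $\omega_z$ be the probability that each of the two tags drawn for $y$ lies in $S$ or satisfies $\bar g_w(z)=\bar g_w(y)$.

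On this event, the decoder sees the same answers for $p=\delta_y$ and for $p=(\delta_y+\delta_z)/2$. Every output $t$ satisfies $(t-1)^2+\frac12(t-\frac12)^2\ge\frac1{12}$. Adding the regret guarantees for the two distributions gives
$$\omega_z\le24C\big(\mu(S)+n^{-2}\big). \tag{9}$$

Suppose first that both tags lie in $T_y\cup U_y$ with probability at least $1/2$. Taking $S=T_y\cup U_y$ in (9) gives $1/2\le0.24+48C/n^2$, which is false.

Otherwise, with probability more than $1/2$, one tag lies outside $T_y\cup U_y$. By Step 2, the other then lies in $T_y$. Take $S=T_y$. The average of $\omega_z$ over $z\ne y$ is at least
$$\frac12\cdot\frac{\beta k-1}{k-1}\ge\frac\beta4 .$$
Now (9) gives $\beta/4\le48C/n^2$, that is, $n\le76800\,C^2$. This is also false.

Therefore (8) fails, and $1+\ln|W|>k/(4n^2)\ge k/(16\cdot10^{10}C^4)$. ∎
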